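# The drift diffusion model maximizes idiosyncratic choice bias among equally fast readouts of a Gaussian network

Claude

*Autonomous unpublished manuscript*

**Participants in a symmetric two-alternative task often have a personal preference for one response. Lebovich et al. explained these idiosyncratic choice biases by frozen heterogeneity in neuronal firing rates, and derived the distributions of biases and decision times for one readout, the drift diffusion model (DDM). Here we ask how much bias any readout could produce in the same time. We first consider the Gaussian limit of the network, with any number of input channels and a readout common to all participants. We prove that no readout that is at least as fast as a DDM has more dispersed biases, by any convex measure of dispersion. With time-dependent bounds, this ceiling is attained for every continuous distribution of choices and decision times. If the bounds are continuous and lie on opposite sides of the starting point, only the DDM attains it. We then consider large Poisson networks whose readouts depend on no particular neuron. Among rate distributions with finite positive variance, the ceiling holds for the gamma distributions and for no others. For log-normal rates, an unpooled readout can make almost every participant almost completely biased at any fixed decision time.**

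*Between two viands, equally removed / And tempting, a free man would die of hunger / Ere either he could bring unto his teeth.*

Dante Alighieri, Paradiso IV (trans. H. W. Longfellow)

An idiosyncratic choice bias (ICB) is an individual's tendency to favor one alternative when nothing in the task does. Lebovich, Darshan, Lavi, Hansel and Loewenstein[1] measured such biases and traced them to two kinds of randomness. Firing rates differ between participants but not between trials (quenched noise), whereas spike times differ between trials (fast noise). Integration averages out only the fast noise. In their DDM, a higher threshold therefore gives both slower decisions and larger biases.

This raises a question. Is the link between slowness and bias a property of this particular readout? A circuit could monitor many combinations of neurons, combine them nonlinearly, and commit early to whichever combination appears to reveal the most about the frozen rates. Could such a circuit produce more bias without taking more time?

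When all decisions are made at one fixed time, the answer is known. Borell's theorem implies that thresholding a single linear combination of Gaussian inputs is the most reproducible rule[2,3]. The "Majority is Stablest" theorem extends this to discrete inputs of small individual influence[4,5]. Existing versions of Borell's theorem for several times[2,6,7] replace given sets by parallel half-spaces of the same measure. They do not preserve the distribution of decision times, and they do not treat two responses that compete from opposite sides.

Here we prove sequential versions of these theorems, in which the readout chooses when to respond and only the population distribution of its responses and decision times is constrained. The first concerns Gaussian inputs, and the second concerns Poisson neurons with gamma-distributed rates. All proofs are in Materials and Methods.

## Results

**Networks, readouts and biases**

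The *Poisson network*[1] consists of two populations of $N/2$ neurons. In the absence of evidence, the rates $\nu_i$ of a participant are drawn independently from one distribution with finite positive variance. In each trial, the neurons emit independent Poisson spike trains with counts $n_i(t)$. We measure time in units of $1/\kappa$, where

$$\kappa=\operatorname{Var}\nu/\mathbb E\nu .$$

As $N\to\infty$, the difference $\Delta n(t)$ between the two population counts, divided by $\sqrt{N\mathbb E\nu}$, becomes a Brownian motion with a standard normal drift. Pooling the spikes with $d$ orthonormal weight vectors of vanishing entries, and subtracting the means, leads in the same way to the *Gaussian network*

$$X(t)=Zt+B(t)\in\mathbb R^d. \tag{1}$$

Here $Z$ is a standard normal vector that characterizes the participant, and $B$ is an independent standard Brownian motion, redrawn in each trial.

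A *readout* is a decision time $\tau\in(0,\infty)$ and a choice $C\in\{+1,-1\}$. We require only that $\tau$ be a stopping time for the (right-continuous) history of the input and of independent internal noise, and that $C$ be known at time $\tau$. The readout is the same for all participants. The ICB of a participant is

$$b=\mathbb E[C\mid Z]=2p-1,\qquad p=\Pr(C=+\mid Z).$$

The *pooled distribution* of a readout is the pair $F_\pm(t)=\Pr(\tau\le t,\ C=\pm)$, where the probability is over both trials and participants. One readout is *at least as fast as* another if, for both responses and all $t$, its $F_\pm(t)$ is at least as large.

A *DDM* reads a single channel and has bounds $l\le h$, which are arbitrary functions from $(0,\infty)$ to $[-\infty,\infty]$. Let

$$\tau_+=\inf\{t>0:X(t)>h(t)\},\qquad \tau_-=\inf\{t>0:X(t)<l(t)\}.$$

The DDM decides at $\tau^*=\min(\tau_+,\tau_-)$, in favor of the bound crossed first. We require that almost surely $0<\tau^*<\infty$ and $\tau_+\ne\tau_-$. Stars denote quantities of the DDM. A special case is the *fixed-duration DDM*, which reports the sign of $X(t_0)$ at a given time $t_0$.

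**Decision times set a ceiling on choice bias**

**Theorem 1.** *If a readout of the Gaussian network, with any $d$, is at least as fast as a DDM, then*

$$\mathbb E\,\varphi(b)\le \mathbb E\,\varphi(b^*)\quad\text{for every continuous convex }\varphi\text{ on }[-1,1]. \tag{2}$$

*Moreover, every continuous pooled distribution is the pooled distribution of some DDM.*

Thus, among all readouts with a given continuous pooled distribution, one maximizes every convex measure of bias simultaneously. These measures include the variance of $b$, the mean of $|b|$, and the information that a choice carries about the participant.

Inequality (2) also holds for biases estimated from a fixed number of trials, because the Bernstein polynomials of a convex function are convex. Every variance below the ceiling is attainable: in a random fraction of the trials, ignore the input and draw $(\tau,C)$ from the pooled distribution.

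**Only the DDM reaches the ceiling**

**Theorem 2.** *Consider a DDM with finite continuous bounds satisfying $l(t)<0<h(t)$ for all $t>0$. Suppose that a readout of the Gaussian network is at least as fast as this DDM and has the same variance of ICBs. Then there is a fixed unit vector $e$ such that, almost surely, $(\tau,C)$ is the outcome of that DDM applied to $e\cdot X$.*

The model of Lebovich et al. has constant bounds $\pm a$, where $a$ is their scaled threshold $\tilde\theta$ times the coefficient of variation of the rates. Its bias is $b^*=\tanh(aZ)$. The distribution of this bias is given by their Eq. 3, and the distribution of $\tau^*$ by their Eq. 4.

**Corollary.** *Every readout of the Gaussian network that is at least as fast as the DDM with constant bounds $\pm a$ satisfies, in the original units of time,*

$$\operatorname{Var} b\ \le\ \mathbb E\left[\frac{\kappa\tau^*}{1+\kappa\tau^*}\right]. \tag{3}$$

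*Equality holds if and only if the readout is that DDM, applied along a fixed direction.*

In particular, for a known $\kappa$, the two distributions derived by Lebovich et al. characterize their readout. Any readout of (1) that reproduces both, with the same decision time distribution for the two responses, is their DDM trial by trial.

**The ceiling in networks of Poisson neurons**

A readout of the Poisson network may use all $N$ spike trains without pooling them. Its ICB is $b_N=\mathbb E[C\mid\nu_1,\dots,\nu_N]$. Its *state* at time $t$ is $C$ if $\tau\le t$, and $0$ otherwise. We call a sequence of readouts, one for each $N$, *distributed* if either of the following holds:

1. Each readout is invariant under permutations of the neurons within each population.
2. For every $t$, the probability that the state at time $t$ changes when the rate and spike train of neuron $i$ are redrawn tends to zero, uniformly in $i$.

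The sequence is *asymptotically at least as fast* as a DDM if $\liminf_N F^N_\pm(t')\ge F^*_\pm(t)$ whenever $t'>t$.

**Theorem 3.**

*(a) If the rates are gamma-distributed, every distributed sequence of readouts that is asymptotically at least as fast as a DDM satisfies*

$$\limsup_{N\to\infty}\mathbb E\,\varphi(b_N)\le\mathbb E\,\varphi(b^*)$$

*for every continuous convex $\varphi$. Equality is attained by readouts that compare $\Delta n$ with two bounds.*

*(b) For every other rate distribution with finite positive variance, this inequality fails. It fails for $\varphi(b)=b^2$ and every fixed-duration DDM.*

*(c) Suppose that the rates are log-normal. Fix any $t_0>0$, and choose the population containing the neuron with the most spikes by time $t_0$, breaking ties at random. Then $|b_N|\to1$ in probability.*

Lebovich et al. use log-normal rates. In their network, therefore, the need for time depends on the pooling of spikes that leads to (1). With gamma rates, it applies to every distributed readout.

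## Discussion

**The effect of correlations**

Suppose that the drifts in (1) have covariance $\Sigma_q$ and the fast noise has nonsingular covariance $\Sigma_f$ per unit time. After a linear change of coordinates, the channels are $\sqrt{\kappa_j}Z_jt+B_j(t)$, where the $\kappa_j$ are the eigenvalues of $\Sigma_f^{-1}\Sigma_q$. Let $\kappa$ be the largest eigenvalue. Channel $j$ can be generated by multiplying $\sqrt\kappa Z_jt+B'_j(t)$ by $\sqrt{\kappa_j/\kappa}$ and adding internal noise. Hence Theorem 1 holds with this $\kappa$, and the ceiling is attained by reading the corresponding channel. Correlations affect the ceiling only through this one number.

**Experimental implications and limitations**

The same construction shows that, for a fixed pooled distribution, the ceiling is nondecreasing in $\kappa$. Measured biases and decision times therefore give a lower bound on $\kappa$ that does not depend on the form of the readout. The results also apply to experiments that present the same stimulus twice[8], with $Z$ attached to the stimulus. There, the probability that the two responses agree is $(1+\mathbb Eb^2)/2$.

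Our results assume two alternatives, and that participants differ only in their rates or drifts. They do not cover participant-specific thresholds or starting points, or the recurrent spiking model of Lebovich et al.

**Relation to earlier work**

For a fixed-duration DDM, Theorem 1 reduces to Borell's theorem. Two-bound rules are also classically optimal for testing hypotheses about a single parameter[9–12]. In our problem there is no correct answer, and the readout itself selects which feature of the vector $Z$ its choices express.

Several steps adapt known ideas. The existence statement in Theorem 1 is an inverse first-passage problem, which we treat by the discretization method of Anulova[13]. Mercer[14] solved an asymmetric two-sided case with exponential exit times, and used one-dimensional comparisons related to our Lemma 2. The time change in the proof of Theorem 2 comes from Eldan's proof of Borell's theorem[3]. The time reversal in Lemma 3 is in the spirit of Ekström and Janson[15]. Theorem 3(b) rests on the known fact that only gamma rates have a posterior mean that is affine in the count[16].

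## Materials and Methods

**Notation and preliminary facts**

We write $\Phi$ for the standard normal distribution function and $\mathbb E[g;A]=\mathbb E[g\mathbf 1_A]$. Test functions $f,g$ take values in $[0,1]$. For standard normal variables $\xi,\xi'$ with correlation $\rho$, let

$$\Gamma_\rho(\alpha,\beta)=\Pr\big(\xi>\Phi^{-1}(1-\alpha),\ \xi'\le\Phi^{-1}(\beta)\big).$$

Borell's inequality[2] states that if $Y,Y'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0<\rho<1$, then

$$\mathbb E[f(Y)g(Y')]\ge\Gamma_\rho(\mathbb Ef,\mathbb Eg). \tag{4}$$

*Change of time:* Put $v=v(t)=t/(1+t)$ and $W(v)=X(t)/(1+t)$. Computing covariances shows that $W$ is a standard Brownian motion on $[0,1]$, with $W(1)=Z$. It remains one when the internal noise is added to the filtration. Let $Y(t)=W(v)/\sqrt v$, so that $Y(\infty)=Z$. For $s<t$, the vectors $Y(s)$ and $Y(t)$ have correlation $\sqrt{v(s)/v(t)}$.

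**Lemma 1.** *For any bound $h$, the infimum defining $\tau_+$ can be taken over a deterministic countable set $Q$. Almost surely, for all $t$, $X(t)\ge h(t)$ implies $\tau_+\le t$. The analogous statements hold for $l$.*

*Proof.* Choose $Q$ so that $\{(t,h(t)):t\in Q\}$ is dense in the graph of $h$. The first claim follows from the continuity of $X$. For an open interval $J$ with positive rational endpoints,

$$\sup_{t\in J}\frac{X(t)-h(t)}t=Z+\sup_{t\in J\cap Q}\frac{B(t)-h(t)}t.$$

This is almost surely nonzero, because $Z$ has a density and is independent of $B$. If $X(t)\ge h(t)$, the supremum is therefore positive for every such $J$ containing $t$. ∎

Below, $Q$ denotes a set that serves for both bounds.

**The comparison in discrete time**

Let $Y_1,\dots,Y_K$ be random elements. Let $S_0=0$ and $S_1,\dots,S_K\in\{+,-,0\}$ be states, with $S_k=S_{k-1}$ whenever $S_{k-1}\neq0$.

We compare these with the standard normal chain $\xi_k=\rho_k\xi_{k-1}+\sqrt{1-\rho_k^2}\,\zeta_k$, where $0<\rho_k<1$ and $\xi_1,\zeta_2,\zeta_3,\dots$ are independent standard normal variables. Given thresholds $l_k\le h_k$, its state $S_k^*$ is $0$ until $\xi_k>h_k$ or $\xi_k<l_k$ for the first time. It is then $+$ or $-$, respectively, and stays so.

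**Lemma 2.** *Suppose that, for some $\varepsilon\ge0$ and numbers $\eta_0=0,\eta_1,\dots,\eta_K$:*

*(i) for $k\ge2$, $S_{k-1}$ and $Y_k$ are independent given $Y_{k-1}$;*

*(ii) for $k\geq 2$, both functions $u=\Pr(S_{k-1}=\pm\mid Y_{k-1})$ satisfy, for every $g=g(Y_k)$,*

$$\mathbb E[ug]\ge\int_0^1\Gamma_{\rho_k}\big(\Pr(u>\lambda),\mathbb Eg\big)\,d\lambda-\varepsilon;$$

*(iii) for $k\ge1$, $\Pr(S_k=\pm)\ge\Pr(S_k^*=\pm)\pm\eta_k-\varepsilon$.*

*Then, for every $g=g(Y_K)$,*

$$\mathbb E[g;S_K=+]\ge\Pr\big(\xi_K\le\Phi^{-1}(\mathbb Eg),\,S_K^*=+\big)-2K\varepsilon-\sum_{k=1}^K|\eta_k-\eta_{k-1}|.$$

*Proof.* Define two nonnegative deficits, with suprema over $g=g(Y_k)$:

$$x_k^+=\sup_g\Big\{\Pr\big(\xi_k\le\Phi^{-1}(\mathbb Eg),S_k^*=+\big)-\mathbb E[g;S_k=+]\Big\},$$

$$x_k^-=\sup_g\Big\{\Pr\big(\xi_k>\Phi^{-1}(1-\mathbb Eg),S_k^*=-\big)-\mathbb E[g;S_k=-]\Big\}.$$

Set $x_0^\pm=0$. Fix $g=g(Y_k)$ and let $y=\Phi^{-1}(\mathbb Eg)$.

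*Waiting:* We claim that

$$\mathbb E[g;S_{k-1}=+]\ge\Pr(\xi_k\le y,S^*_{k-1}=+)-x^+_{k-1}-\varepsilon, \tag{5}$$

$$\mathbb E[1-g;S_{k-1}=-]\ge\Pr(\xi_k> y,S^*_{k-1}=-)-x^-_{k-1}-\varepsilon. \tag{6}$$

Both are trivial for $k=1$. For $k\ge2$, let $u=\Pr(S_{k-1}=+\mid Y_{k-1})$. Let $u^\sharp$ be the nondecreasing function for which $u^\sharp(\xi_{k-1})$ has the law of $u$. By (i) and (ii),

$$\mathbb E[g;S_{k-1}=+]=\mathbb E[ug]\ge\mathbb E[u^\sharp(\xi_{k-1});\xi_k\le y]-\varepsilon .$$

Given $\zeta_k$, the event $\{\xi_k\le y\}$ has the form $\{\xi_{k-1}\le y'\}$. Let $g'(Y_{k-1})$ equal $1$ where $u$ is below its $\Phi(y')$-quantile and $0$ where it is above. At the quantile, give it the constant value that makes $\mathbb Eg'=\Phi(y')$. Then

$$\mathbb E[u^\sharp(\xi_{k-1});\xi_{k-1}\le y']=\mathbb E[ug']\ge\Pr(\xi_{k-1}\le y',S^*_{k-1}=+)-x_{k-1}^+.$$

Averaging over $\zeta_k$ gives (5). Inequality (6) is its mirror image.

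*Deciding:* Suppose first that $y\le h_k$. The reference chain makes no new $+$ decision on $\{\xi_k\le y\}$, and $\mathbb E[g;S_k=+]\ge\mathbb E[g;S_{k-1}=+]$. By (5), the deficit of $g$ is at most $x^+_{k-1}+\varepsilon$.

Suppose next that $y>h_k$. The events $\{S_k=+\}$ and $\{S_{k-1}=-\}$ are disjoint, so

$$\mathbb E[g;S_k=+]\ge\Pr(S_k=+)-\mathbb E[1-g]+\mathbb E[1-g;S_{k-1}=-].$$

For the reference chain, with $g=\mathbf 1\{\xi_k\le y\}$, this is an equality: above $h_k$, every trial not already assigned to $-$ is assigned to $+$. By (iii) and (6), the deficit of $g$ is at most $x^-_{k-1}-\eta_k+2\varepsilon$.

Combining the two cases and their mirror images gives

$$x_k^\pm\le2\varepsilon+\max\big(x^\pm_{k-1},\ x^\mp_{k-1}\mp\eta_k\big).$$

Hence $w_k=\max(x_k^++\eta_k/2,\ x_k^--\eta_k/2)$ satisfies $w_k\le w_{k-1}+2\varepsilon+|\eta_k-\eta_{k-1}|/2$. The lemma follows from $w_0=0$ and $x_K^+\le w_K+|\eta_K|/2$. ∎

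**Proof of Theorem 1**

*Passage to continuous time:* We first show that for every $t\in(0,\infty]$ and every $g=g(Y(t))$,

$$\mathbb E[g;\ \tau\le t,\ C=+]\ge\Pr\big(Y^*(t)\le\Phi^{-1}(\mathbb Eg),\ \tau^*<t,\ C^*=+\big). \tag{7}$$

Take $t_1<\dots<t_{K-1}$ in $Q\cap(0,t)$, and $t_K=t$. Let $Y_k=Y(t_k)$, let $S_k$ be the state of the readout at $t_k$, and let $\xi_k=Y^*(t_k)$. For $k<K$, use the bounds of the DDM, rescaled, as thresholds. Set $l_K=-\infty$ and $h_K=\infty$.

Condition (i) holds because $W$ has increments independent of the past. Condition (ii) holds with $\varepsilon=0$, by applying (4) to the sets $\{u>\lambda\}$. For (iii), put

$$\eta_k=\Pr(S_k^*\ne0,\ C^*=+)-\Pr(S_k^*=+).$$

Since $S^*_k\neq0$ implies $\tau^*\le t_k$,

$$\Pr(S_k=\pm)\ge F_\pm^*(t_k)\ge\Pr(S_k^*\ne0,\ C^*=\pm)=\Pr(S_k^*=\pm)\pm\eta_k. \tag{8}$$

Moreover, $\sum_k|\eta_k-\eta_{k-1}|\le\Pr(S_K^*=-C^*)$. As the grids increase to $Q\cap(0,t)$, Lemma 1 and $\tau_+\ne\tau_-$ give $S_K^*\to C^*\mathbf 1\{\tau^*<t\}$ almost surely. The sum therefore tends to zero, and Lemma 2 yields (7). This argument applies to any filtration in which $W$ is a Brownian motion.

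*Convex order:* Let $\Lambda_p(\alpha)=\min\{\mathbb E[gp]:\mathbb Eg=\alpha\}$, which is the integral of the quantile function of $p$ over $[0,\alpha]$. Taking $t=\infty$ in (7),

$$\Lambda_p(\alpha)\ge\Pr\big(Z^*\le\Phi^{-1}(\alpha),\ C^*=+\big)\ge\Lambda_{p^*}(\alpha). \tag{9}$$

Also $\mathbb Ep=\mathbb Ep^*$, because $F_\pm(\infty)\ge F^*_\pm(\infty)$ and each pair sums to $1$. Equal means together with $\Lambda_p\ge\Lambda_{p^*}$ are equivalent to (2)[17].

*Existence of the DDM:* Let $F_\pm$ be continuous and put $F=F_++F_-$. On the grid $2^{-m}\mathbb N$, choose bounds $l^m\le h^m$ successively so that the pooled distribution agrees with $F_\pm$ at every grid time. This is possible because the position in the undecided trials has no atoms. Off the grid, set $l^m=-\infty$ and $h^m=\infty$.

By the compactness theorem for epi-convergence (Γ-convergence)[18], along a subsequence $h^m$ has a lower semicontinuous limit $h$ in the following sense. For every $t_m\to t$ we have $\liminf h^m(t_m)\ge h(t)$, and for some $t_m\to t$ we have $h^m(t_m)\to h(t)$. Similarly, we may assume that $-l^m$ converges to $-l$.

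The second property gives $\limsup\tau_+^m\le\tau_+$. By the first, a limit point $t\in(0,\infty)$ of $\tau_+^m$ satisfies $X(t)\ge h(t)$, so $\tau_+\le t$ by Lemma 1. Thus every limit point is either $\tau_+$ or $0$. Since $\Pr(\tau_+^m\le\delta)\le F(\delta)$, which vanishes as $\delta\to0$, we get $\tau^m_+\to\tau_+$ in probability. The same holds for $\tau_-$. Hence $\tau^*$ has the continuous distribution function $F$.

It remains to exclude ties. Let $T=\inf\{t:h(t)\le l(t)\}$. By Lemma 1, $\tau^*\le T$, and since $F$ is continuous, $\tau^*<T$ almost surely. A tie at time $t$ would imply $h(t)\le X(t)\le l(t)$ by semicontinuity, and hence $t\ge T$. So there are no ties, the choices converge in probability, and the limit has pooled distribution $F_\pm$. Resetting the bounds to $\pm\infty$ from $T$ onward ensures $l\le h$. ∎

**Proof of Theorem 2**

We work in the time $v$. Write $\sigma=v(\tau)$ and $H(v)=h(t)/(1+t)$. The bound $H$ is positive and continuous on $(0,1)$.

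**Lemma 3.** *Let $W$ be a one-dimensional Brownian motion in some filtration. Let $(\sigma,C)$ be a readout in that filtration that is at least as fast as the DDM of Theorem 2. Suppose that for some $y_0<0$,*

$$\Pr(W(1)\le y_0,\ C=+)=\Pr(W^*(1)\le y_0,\ C^*=+).$$

*Then $W(\sigma)\ge H(\sigma)$ almost surely on $\{C=+\}$.*

*Proof.* Let $\mu$ be the law of $(\sigma,W(\sigma))$ restricted to $\{C=+\}$. Its counterpart $\mu^*$ is carried by the graph of $H$. Define

$$\Delta(v,y)=\Pr(W(v)\le y,\sigma\le v,C=+)-\Pr(W^*(v)\le y,\sigma^*\le v,C^*=+).$$

With continuous bounds, $\sigma^*$ has no atoms, so $\Delta\ge0$ by (7). By the strong Markov property, $\Delta=\int k_{s,x}\,d(\mu-\mu^*)(s,x)$. Here $k_{s,x}(v,y)$ equals $\Phi\big((y-x)/\sqrt{v-s}\big)$ for $v>s$, equals $\mathbf 1\{y\ge x\}$ for $v=s$, and vanishes for $v<s$.

Run an independent Brownian path $y(v)$ backward in time from $y(1)=y_0$. Fix $v_0\in(0,1)$, and stop at the time $R$ when the path first meets $H$ or reaches time $v_0$. Since $y_0<0<H$, we have $R<1$. As $v$ decreases to $s$, $k_{s,x}(v,y(v))$ is a bounded martingale. Optional stopping gives

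$$k_{s,x}(1,y_0)=\mathbb E\,k_{s,x}(R,y(R))+\Pr\big(R<s,\ y(s)\ge x\big).$$

The last term vanishes when $x=H(s)$. Integrating against $\mu-\mu^*$,

$$0=\Delta(1,y_0)=\mathbb E\,\Delta(R,y(R))+\int\Pr\big(R<s,\ y(s)\ge x\big)\,d\mu(s,x).$$

Both terms are nonnegative, so both vanish. If $s>v_0$ and $x<H(s)$, the integrand is positive, because the path can stay below $H$ and arrive in $(x,H(s))$. Such points therefore have $\mu$-measure zero. Letting $v_0\to0$ completes the proof. ∎

*The equality case:* Random variables that are ordered as in (2) and have equal variances have the same law. Thus (9) holds with equality throughout.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $y_0=\Phi^{-1}(1/3)<0$. Choose disjoint sets $A$ and $A'$, each of measure $1/3$, on which $p$ takes its lowest and its highest values, respectively. Equality in (9) at $\alpha=1/3$ and $\alpha=2/3$ gives

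$$\begin{aligned}\Pr(Z\in A,\ C=+)&=\Pr(Z^*\le y_0,\ C^*=+),\\ \Pr(Z\in A',\ C=-)&=\Pr(Z^*\ge -y_0,\ C^*=-).\end{aligned} \tag{10}$$

*The set $A$ is a half-space:* Suppose that it is not, even up to a null set. Put $A_v=(A-W(v))/\sqrt{1-v}$ and

$$M(v)=\Pr(Z\in A\mid W(v))=\gamma(A_v),\qquad G=\Phi^{-1}(M),\qquad c=\frac{\big|\int_{A_v}z\,d\gamma\big|}{\Phi'(G)}.$$

The martingale $M$ has quadratic variation $d\langle M\rangle=c^2\Phi'(G)^2\,dv/(1-v)$. Among sets of a given measure, $|\int z\,d\gamma|$ is maximized by half-spaces and only by them. Hence $c<1$ at all times. Define

$$V(v)=1-\exp\Big(-\int_0^v\frac{c(u)^2}{1-u}\,du\Big),\qquad \hat W=y_0-\sqrt{1-V}\,G .$$

Then $V(v)<v$ for $v>0$. By Itô's formula,

$$dG=\frac{dM}{\Phi'(G)}+\frac{Gc^2}{2(1-v)}\,dv,\qquad d\hat W=-\frac{\sqrt{1-V}}{\Phi'(G)}\,dM.$$

So $\hat W$ is a continuous local martingale that starts at $0$ and has quadratic variation $V$.

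Continue $\hat W$ after $\sigma$ with independent Brownian increments, and apply the Dambis–Dubins–Schwarz theorem[19]. This gives a Brownian motion $\tilde W$, in a time-changed filtration, with $\tilde W(V(\sigma))=\hat W(\sigma)$. In that filtration, $V(\sigma)$ is a stopping time at which both $\sigma$ and $C$ are known. Since $\sigma>V(\sigma)$, the pair $(\sigma,C)$ is also a readout of $\tilde W$, with unchanged pooled distribution. By the strong Markov property at $V(\sigma)$,

$$\begin{aligned}\Pr(\tilde W(1)\le y_0,\ C=+)&=\mathbb E\Big[\Phi\Big(\frac{y_0-\hat W(\sigma)}{\sqrt{1-V(\sigma)}}\Big);\ C=+\Big]\\&=\mathbb E[M(\sigma);\ C=+]=\Pr(Z\in A,\ C=+).\end{aligned}$$

By (10) and Lemma 3, $\tilde W(\sigma)\ge H(\sigma)$ almost surely on $\{C=+\}$. This event has probability $\Pr(C^*=+)>0$. However, given the history up to $V(\sigma)$, the variable $\tilde W(\sigma)$ is normal with variance $\sigma-V(\sigma)>0$. It cannot be bounded below, which is a contradiction.

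*Conclusion:* Thus $A=\{z:e\cdot z\le y_0\}$ for a unit vector $e$, up to a null set. By the mirror argument, $A'$ is also a half-space. It is disjoint from $A$, so $A'=\{z:e\cdot z\ge-y_0\}$.

Apply Lemma 3 and its mirror image to $e\cdot W$. They give $e\cdot X(\tau)\ge h(\tau)$ on $\{C=+\}$ and $e\cdot X(\tau)\le l(\tau)$ on $\{C=-\}$. By Lemma 1, the DDM applied to $e\cdot X$ satisfies $\tau^*\le\tau_C\le\tau$. Since the readout is at least as fast as the DDM, these times are equal almost surely, and hence $C=C^*$. ∎

**Proof of the Corollary**

For constant bounds, $b^*=\tanh(aZ^*)$, and Gaussian integration by parts gives

$$\mathbb E[Z^*C^*]=\mathbb E[Z^*b^*]=a\,\mathbb E[1-(b^*)^2].$$

On the other hand, $C^*X^*(\tau^*)=a$, so optional stopping gives

$$\mathbb E[Z^*C^*]=\mathbb E[W^*(\sigma^*)C^*]=a\,\mathbb E[1/(1+\tau^*)].$$

Since $\mathbb Eb^*=0$, we obtain $\operatorname{Var}b^*=\mathbb E[\tau^*/(1+\tau^*)]$. The Corollary now follows from Theorems 1 and 2. ∎

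**Proof of Theorem 3**

The *influence* of coordinate $i$ on a function of independent variables is the mean of its conditional variance given all other coordinates. For a pair $(\omega,\omega')$, let $Tg=\mathbb E[g(\omega')\mid\omega]$. The *maximal correlation* of the pair is the $L^2$ norm of $T$ on functions of mean zero. Let $(Y,Y')$ consist of $N$ independent copies of the pair.

We use the following result of Mossel (ref. 5, Theorem 1.14 and Proposition 1.15). Suppose that the pair takes finitely many values and has maximal correlation at most $\rho<1$. Then for every $\varepsilon>0$ there is $\iota>0$, independent of $N$, such that

$$\mathbb E[f(Y)g(Y')]\ge\Gamma_\rho(\mathbb Ef,\mathbb Eg)-\varepsilon \tag{11}$$

for all $g$ and all $f$ whose influences are at most $\iota$.

**Lemma 4.** *The same statement holds for any pair whose operator $T$ is compact and whose maximal correlation is at most $\rho<1$. For large $N$, (11) also holds for every $f$ that is symmetric within each half of the coordinates.*

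*Proof.* Fix $\delta\in(0,1)$. By compactness, there are conditional expectations $\Pi,\Pi'$ onto finite partitions such that $\|T-\Pi T\Pi'\|\le\delta$. Put $P=(1-\delta)\Pi+\delta\,\mathbb E$ and $T'=PT\Pi'$. Both $T$ and $T'$ fix constants and have norm at most $\rho$ on functions of mean zero. Also $\|T-T'\|\le2\delta$.

In the orthogonal (Efron–Stein) decomposition, the tensor powers of $T$ and $T'$ differ on a component involving $j$ coordinates by at most $2\delta j\rho^{j-1}\le2\delta/(1-\rho)$. Up to this error, we may therefore replace $f$ and $g$ by $\tilde f=P^{\otimes N}f$ and $\tilde g=(\Pi')^{\otimes N}g$.

These are $[0,1]$-valued functions on finite product spaces, with unchanged means. The influences of $\tilde f$ do not exceed those of $f$, and their sum is at most $\max_j j(1-\delta)^{2j}\le1/\delta$. In the symmetric case, each is therefore at most $2/(\delta N)$. Choose $\delta$ small and apply (11). ∎

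*Gamma rates:* In our units, $\nu$ has scale $1$ and some shape $\alpha$. Given $n(s)$, the rate is gamma with shape $\alpha+n(s)$ and scale $1/(1+s)$. For $s<t$, the count $n(s)$ given $n(t)$ is binomial with success probability $s/t$.

The two conditional expectation operators between $n(s)$ and $n(t)$ therefore preserve the degree $j$ of a polynomial. They multiply its leading coefficient by $(s/t)^j$ and by $((1+t)/(1+s))^j$, respectively. Polynomials are dense in $L^2$, because the laws have exponential tails. Hence $T^*T$ is diagonal in the orthogonal polynomials, with eigenvalues $(v(s)/v(t))^j$. For the pair $(n(s),\nu)$, which corresponds to $t=\infty$, the factors are $s^j$ and $(1+s)^{-j}$, and the same formula holds. Thus $T$ is compact, and the maximal correlation is $\sqrt{v(s)/v(t)}$, exactly as in the Gaussian network.

Fix a grid as in the proof of (7), with $t_K=\infty$, and fix $\varepsilon>0$. For $k<K$, let $Y_k$ be the vector of counts and $S_k$ the state of the readout, both at time $t_k+\delta$. Let $Y_K$ be the vector of rates, and $S_K=C$. Take $\delta>0$ so small that the shift changes each function $\Gamma_{\rho_k}$ by at most $\varepsilon$. We check the conditions of Lemma 2.

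Condition (i) holds because, given the counts, the past spike times are uniform and independent of the rates and of the future. Condition (iii) holds for large $N$, by (8) and the assumption on speed.

For (ii), the function $u$ is either symmetric or, by Jensen's inequality, has influences that tend to zero. The same is then true, uniformly in $\lambda$, of $f_\lambda=\min\{1,(u-\lambda)_+/\varepsilon\}$. We have $u\ge\int_0^1f_\lambda\,d\lambda$ and $f_\lambda\ge\mathbf 1\{u>\lambda+\varepsilon\}$. Lemma 4 therefore gives (ii), with error $3\varepsilon$, for large $N$.

Apply Lemma 2. Let $N\to\infty$, then let $\varepsilon\to0$, and then refine the grid. This gives $\liminf_N\Lambda_{p_N}\ge\Lambda_{p^*}$. The assumption on speed also gives $\mathbb Ep_N\to\mathbb Ep^*$. Every weak limit point of $b_N$ therefore satisfies (2).

For attainment, apply the thresholds of a finite grid to $\Delta n/\sqrt{N\mathbb E\nu}$, and force a response in the undecided trials after the last grid time. For a fixed grid, the central limit theorem, applied first to the spikes given the rates and then to the rates, shows that the laws of $(\tau,C)$ and of $b_N$ converge to their Gaussian counterparts. As the grids increase to $Q$, these converge to the laws of $(\tau^*,C^*)$ and $b^*$. A diagonal sequence proves (a).

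*Other rate distributions:* Fix $t_0$ and write $n=n(t_0)$ and $v=v(t_0)$. For a nonconstant square-integrable function $\psi$, choose the population with the larger sum of $\psi(n_i)$, breaking ties at random. This readout is distributed and has the pooled distribution of the fixed-duration DDM. The moment $\mathbb Eb_N^2$ is the mean product of the choices in two trials of one participant. By the bivariate central limit theorem,

$$\mathbb Eb_N^2\to\frac2\pi\arcsin r_\psi,\qquad r_\psi=\frac{\operatorname{Var}\mathbb E[\psi(n)\mid\nu]}{\operatorname{Var}\psi(n)}.$$

The value for the DDM is $(2/\pi)\arcsin v$. Take $\psi(n)=\mathbb E[\nu\mid n]$. The Cauchy–Schwarz inequality gives

$$r_\psi\ge\operatorname{Corr}(\psi(n),\nu)^2\ge\operatorname{Corr}(n,\nu)^2=v,$$

and the second inequality is strict unless $\psi$ is affine.

If $\psi$ is affine, the probabilities $q_k=\Pr(n=k)$ satisfy $(k+1)q_{k+1}/q_k=t_0\psi(k)=v(k+\alpha)$ for some $\alpha>0$. Then

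$$\mathbb Ee^{-(1-z)t_0\nu}=\sum_kq_kz^k=\Big(\frac{1-v}{1-vz}\Big)^{\alpha},$$

so $\nu$ is gamma-distributed. This proves (b).

*Log-normal rates:* Let $\nu'$ and $\nu''$ be the largest and second largest rates. The maximum of $N$ standard normal variables is asymptotic to $\sqrt{2\log N}$. The gap between the top two, multiplied by $\sqrt{2\log N}$, converges in law to an exponential variable. Hence, for some $c_1>0$ and with probability tending to one,

$$\nu'\ge e^{c_1\sqrt{\log N}},\qquad \nu''\le\nu'(1-1/\log N).$$

Given such rates, consider the level $t_0\nu'(1-1/(2\log N))$. By the Chernoff bound for Poisson variables, the probability that the top neuron fails to exceed this level, or that any other neuron reaches it, is at most

$$N\exp\big(-c_2t_0\nu'/\log^2N\big)\to0,$$

where $c_2>0$ is a constant. With conditional probability tending to one, the readout therefore chooses the population that contains the largest rate. This proves (c). ∎

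## References

1. Lebovich, L., Darshan, R., Lavi, Y., Hansel, D. & Loewenstein, Y. Idiosyncratic choice bias in decision tasks naturally emerges from neuronal network dynamics. arXiv preprint (2018). Revised version in *Nat. Hum. Behav.* **3**, 1190–1202 (2019). Equation numbers refer to the preprint.
2. Borell, C. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* **70**, 1–13 (1985).
3. Eldan, R. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.* **201**, 561–624 (2015).
4. Mossel, E., O'Donnell, R. & Oleszkiewicz, K. Noise stability of functions with low influences: invariance and optimality. *Ann. Math.* **171**, 295–341 (2010).
5. Mossel, E. Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.* **19**, 1713–1756 (2010).
6. Isaksson, M. & Mossel, E. Maximally stable Gaussian partitions with discrete applications. *Israel J. Math.* **189**, 347–396 (2012).
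7. Neeman, J. A multidimensional version of noise stability. arXiv:1307.8082 (2013).
8. Ratcliff, R., Voskuilen, C. & McKoon, G. Internal and external sources of variability in perceptual decision-making. *Psychol. Rev.* **125**, 33–46 (2018).
9. Wald, A. & Wolfowitz, J. Optimum character of the sequential probability ratio test. *Ann. Math. Statist.* **19**, 326–339 (1948).
10. Sobel, M. An essentially complete class of decision functions for certain standard sequential problems. *Ann. Math. Statist.* **24**, 319–337 (1953).
11. Kiefer, J. & Weiss, L. Some properties of generalized sequential probability ratio tests. *Ann. Math. Statist.* **28**, 57–74 (1957).
12. Ekström, E. & Vaicenavicius, J. Bayesian sequential testing of the drift of a Brownian motion. arXiv:1509.00675 (2015).
13. Anulova, S. V. Markov times with given distribution for a Wiener process. *Teor. Veroyatnost. i Primenen.* **25**, 366–369 (1980).
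14. Mercer, J. Two-sided free boundary problems arising from branching-selection particle systems. arXiv:2510.12701 (2025).
15. Ekström, E. & Janson, S. The inverse first-passage problem and optimal stopping. *Ann. Appl. Probab.* **26**, 3154–3177 (2016).
16. Johnson, N. L. Uniqueness of a result in the theory of accident proneness. *Biometrika* **44**, 530–531 (1957). See also Dytso, A. & Poor, H. V., arXiv:1911.03744 (2019).
17. Shaked, M. & Shanthikumar, J. G. *Stochastic Orders*, Section 3.A (Springer, 2007).
18. Dal Maso, G. *An Introduction to Γ-Convergence*, Chapter 8 (Birkhäuser, 1993).
19. Revuz, D. & Yor, M. *Continuous Martingales and Brownian Motion*, Section V.1 (Springer, 1999).
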